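# One Release for Every Low-Dimensional Task: Simulating Private Embedding Mechanisms from Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding vector that is privatized once has to serve tasks that are chosen later. We study the best way to do this under four constraints: pure Lipschitz privacy, approximate Lipschitz privacy, local differential privacy, and a bit budget. Each has an effective budget $B$, which we assume to be large and, in the last three cases, at most a small multiple of the dimension. Consider any task that depends on a bounded number of linear features, small in norm relative to the vectors. We show that one mechanism, which essentially adds Gaussian noise of an explicit variance, is minimax optimal for all such tasks at once, up to a factor $1+o(1)$ in the noise level. On a suitable hard instance, every non-interactive mechanism can be simulated from the features plus Gaussian noise, with error $e^{-\Omega(B)}+\delta$ per user. For small enough $\delta$, the result therefore covers exponentially many users. The main tool is a theorem on random projections. Under a density bound and a support condition, a random marginal of fixed dimension of a distribution on $\mathbb R^m$ is a Gaussian convolution, up to total variation $e^{-\Omega(m)}$.

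## 1 Introduction

Differential privacy limits what a published message reveals about its author's data. For text, the data is usually an embedding vector, and a common requirement is Lipschitz (or metric) privacy, which makes nearby vectors hard to tell apart. Feyisetan et al. (2020) achieve it by adding noise in the embedding space. Feyisetan and Kasiviswanathan (2021) first apply a random projection, and they bound the effect on distances, inner products and linear models.

The appeal of releasing the vectors themselves is that any number of models can be fitted afterwards at no further privacy cost. This raises a question that bounds for particular tasks do not answer: *is there one release that is best for all later uses?* A mechanism may project, quantize, hash, or apply any nonlinear encoding. Gaussian noise is notoriously hard to deconvolve, so one might expect a cleverer encoding to win once the analyst can pool many users.

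We show that this does not happen for tasks that depend on few linear features, in the worst case over those features and the rest of the vectors. For vectors of norm at most $\tau$ in $\mathbb R^d$, the best mechanism is equivalent to Gaussian noise with the variance $\sigma_*^2$ in Table 1.

| | Constraint on each user | Effective budget $B$ | Noise variance $\sigma_*^2$ |
|---|---|---|---|
| (P) | $(\epsilon,0)$-Lipschitz privacy | $\min\{d,\epsilon^2\tau^2/d\}$ | $d/\epsilon^2$ |
| (A) | $(\epsilon,\delta)$-Lipschitz privacy | $\epsilon\tau$ | $\tau/(2\epsilon)$ |
| (L) | $\epsilon$-local differential privacy | $\epsilon$ | $\tau^2/(2\epsilon)$ |
| (C) | messages of $b$ bits | $b\ln 2$ | $\tau^2/(2b\ln 2)$ |

*Table 1: The four constraints. In rows (A), (L) and (C), $\sigma_*^2=\tau^2/(2B)$.*

For $k$ features we need $k^3\le cB$ with $c$ a small constant, and in the last three rows also $B\le cd$. The equivalence is sharp for features of norm $o(\tau)$, and holds up to a constant factor for features of norm $\tau/2$. It holds for up to $e^{\Omega(B/k^2)}$ users, provided in row (A) that $e^{-cB}\le\delta\ll 1/n$, where $n$ is the number of users. Thus minimax bounds for Gaussian measurement error become minimax bounds over all mechanisms, with the same number of users.

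### 1.1 Related Work

Ghosh et al. (2009) found a mechanism for a single count that is optimal for a broad class of consumers. Exact universal optimality fails in richer settings (Brenner and Nissim, 2010), and Fernandes et al. (2022) study it for metric privacy. Our notion is asymptotic and minimax, and it compares mechanisms by simulation in the sense of Blackwell (1953).

The closest results are those of Dong et al. (2021) and Wei et al. (2026). They show that, in high dimension, Gaussian noise has an asymptotically optimal trade-off between privacy and squared error within classes of additive-noise mechanisms. Sharp results over general mechanisms are known for individual tasks, such as locally private mean estimation (Asi et al., 2022). The constant $1/(2b\ln2)$ appears in the work of Hadar et al. (2019) on estimating correlations. We allow both the mechanism and the loss to be arbitrary.

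Dagan and Feldman (2020) prove exponential lower bounds for non-interactive learning of linear models. Like theirs and that of Diakonikolas et al. (2017), our hard instance hides the relevant directions. Their argument separates particular pairs of distributions, whereas ours simulates the releases for every dataset.

Random projections of distributions with suitable concentration are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Reeves, 2017). Klartag (2010) finds nearly radial marginals for general measures. The error in a Gaussian approximation is generally polynomial in the dimension, which cannot be summed over exponentially many users. We ask only for a Gaussian convolution *factor*, and obtain an exponentially small error.

Our proof borrows two devices. Repeatedly removing a densest ball resembles density-restoring partitions (Göös et al., 2017) and the clustering step of Andoni and Razenshteyn (2015). Writing a measure as an average of its Gaussian tilts comes from stochastic localization (Eldan, 2013).

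## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and TV for total variation distance. For complex vectors, $z\cdot z'=\sum_i z_iz_i'$. We write $\phi_v$ for $\mathcal N(0,vI_k)$ and its density, and $M\mu$ for the image of a measure $\mu$ under a matrix $M$. A *random frame* is a uniformly random matrix with orthonormal columns. All output spaces are standard Borel.

### 2.1 One-Shot Release

Each of $n$ users holds $x_i\in\mathbb R^d$ with $\|x_i\|\le\tau$. A public seed $\Phi$, such as a projection matrix, is drawn independently of the data. User $i$ publishes $\mathcal A_i(x_i;\Phi)$ using independent private coins. Privacy is required of the pair $\mathcal A(x)=(\Phi,\mathcal A_i(x;\Phi))$, on the whole ball.

**Definition 1** (Lipschitz privacy; Chatzikokolakis et al., 2013; Feyisetan and Kasiviswanathan, 2021). *$\mathcal A$ is $(\epsilon,\delta)$-Lipschitz private if, for all $x,x'$ and all measurable $U$,*
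$$\Pr[\mathcal A(x)\in U]\le e^{\epsilon\|x-x'\|}\Pr[\mathcal A(x')\in U]+\delta .$$

For $\epsilon$-local differential privacy, the factor is $e^\epsilon$ and $\delta=0$. Outside case (A) we always set $\delta=0$.

### 2.2 Concentration

Let $g\in\mathbb R^m$ and $G\in\mathbb R^{m\times k}$ have independent standard normal entries. Each of the following standard bounds fails with probability at most $e^{-\ell}$:
$$\|g\|\le\sqrt m+\sqrt{2\ell},\qquad \|g\|^2\ge m-2\sqrt{m\ell},\qquad \|G\|\le\sqrt m+\sqrt k+\sqrt{2\ell}.$$

Let $f$ be $\epsilon$-Lipschitz on the sphere of radius $\rho$ in $\mathbb R^D$, with the uniform measure. The logarithmic Sobolev inequality and Herbst's argument (Bakry et al., 2014) give, for $p>0$,
$$\frac{d}{dp}\Big(\frac1p\ln\mathbb E e^{pf}\Big)\le\frac{\epsilon^2\rho^2}{2(D-1)}.\tag{1}$$

## 3 Our Approach

We first show that each constraint permits Gaussian noise at level about $\sigma_*$. This direction uses standard constructions. All proofs are in the supplementary material.

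**Proposition 1.** *For each $\beta\in(0,1)$ there is $c>0$ with the following property. Suppose that $B\ge1/c$, and in case (A) that $\delta\ge e^{-cB}$. Then some mechanism satisfies the constraint and, on every input $x$, has (decoded) output within total variation $e^{-cB}$ of $\mathcal N(x,(1+\beta)^2\sigma_*^2I_d)$, independently across users.*

Our main theorem is the converse. The features of $x$ are $\Theta^\top x$, where $\Theta\in\mathbb R^{d\times k}$ and $\|\Theta\|\le1$. The analyst knows $\Theta$, but the mechanisms do not.

**Theorem 2** (Simulation). *For all $\beta,\lambda\in(0,1)$ there is $c>0$ with the following property. Suppose that $k^3\le cB$, and in cases (A), (L) and (C) that $B\le cd$. Then there are a random $\Theta$ with $\|\Theta\|\le1$ and a jointly random map $(t_1,\dots,t_n)\mapsto(x_1,\dots,x_n)$, defined for $t_i\in\mathbb R^k$ with $\|t_i\|\le\lambda\tau$, such that:*

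1. *Always $\|x_i\|\le\tau$ and $\Theta^\top x_i=t_i$.*
2. *For all $\mathcal A_1,\dots,\mathcal A_n$ satisfying the constraint, there is a simulator that sees only independent samples from $\mathcal N(t_i,\sigma^2I_k)$, where $\sigma=(1-\beta)(1-\lambda)\sigma_*$. For every $t_1,\dots,t_n$, its output is within total variation*
$$\eta=n\big(e^{-cB/k^2}+\delta\big)$$
*of $(\Theta,\Phi,\mathcal A_1(x_1;\Phi),\dots,\mathcal A_n(x_n;\Phi))$.*

The idea is that a constrained message leaves a posterior distribution of bounded density. The next theorem finds independent Gaussian noise inside a random projection of any such distribution.

**Theorem 3** (Gaussian factor). *For each $\beta\in(0,1)$ there is $c>0$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^m$ with density at most $(2\pi e\sigma^2)^{-m/2}$, supported in a ball of radius $10\sigma\sqrt m$. Let $V$ be a random $m\times k$ frame. If $k\le\ell$ and $k^2\ell\le cm$, there are probability measures $\nu_V$ on $\mathbb R^k$ with*
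$$\mathbb E_V\,\mathrm{TV}\big(V^\top\mu,\ \nu_V*\phi_{(1-\beta)\sigma^2}\big)\le e^{-\ell}.$$

No convexity, symmetry or thin-shell assumption is made. The uniform measure on a ball shows that $1-\beta$ cannot be replaced by a constant greater than $1$.

The difficulty is positivity. Fourier inversion gives a signed candidate for $\nu_V$, and we must show that it is nonnegative far into its tails. We split $\mu$ into clusters whose candidates are positive near their centers. Exponential tilting moves a tail point close to the center, and we then split the tilted measure again. This doubles the range of positivity at a summable cost.

Applying Theorem 3 to posteriors gives a statement about mechanisms.

**Lemma 4.** *For each $\beta\in(0,1/2]$ there is $c>0$ with the following property. Let $\mathcal M$ be a mechanism on $\mathbb R^m$ whose output laws satisfy $\mathcal M(w)\le e^{\beta m}Q$ for one probability measure $Q$ and all $w$. For a random $m\times k$ frame $V$, let $\mathcal M_V(\xi)$ be its output law on input $V\xi+(I-VV^\top)U$, where $U\sim\mathcal N(0,I_m)$. Put $s^{-2}=2\beta+4\beta^2$. If $k\le\ell$ and $k^2\ell\le cm$, there are randomized maps $\mathcal K_V$ with*
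$$\mathbb E_{V,\ \xi\sim\phi_1}\,\mathrm{TV}\big(\mathcal M_V(\xi),\ \mathcal K_V(\mathcal N(\xi,s^2I_k))\big)\le e^{-\ell}.$$

To handle arbitrary features $t$, we store a noisy copy of $t$ openly in $x$ and hide the correction in a Gaussian vector. Algorithm LIFT in Appendix B does this.

## 4 Utility Analysis

In this section $c$ is the smaller of the constants in Proposition 1 and Theorem 2, and we assume the hypotheses of both.

### 4.1 Guarantee for Every Task

A *task* consists of a family $\mathcal P$ of laws for $t=(t_1,\dots,t_n)$ with $\|t_i\|\le\lambda\tau$, a set of actions, and a loss in $[0,1]$. The loss may depend on the law, on $t$ and on the action.

Let $R_{\rm G}(\sigma)$ be the minimax risk of an analyst who observes independent samples from $\mathcal N(t_i,\sigma^2I_k)$. Let $R^*$ be the minimax risk over all mechanisms satisfying the constraint and all analysts who see $\Theta$, $\Phi$ and the releases. The worst case in $R^*$ is over $\Theta$ and over all laws of $(x_i)$ whose features have a law in $\mathcal P$.

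**Corollary 5** (Universal optimality). *For every task,*
$$R_{\rm G}\big((1-\beta)(1-\lambda)\sigma_*\big)-\eta\ \le\ R^*\ \le\ R_{\rm G}\big((1+\beta)\sigma_*\big)+\eta .$$
*The mechanism of Proposition 1 attains the upper bound for all tasks at once. The same holds when users have public labels on which their mechanisms may depend.*

The lower bound allows mechanisms designed for the particular task. In particular, under pure Lipschitz privacy on the ball, no projection or nonlinear encoding asymptotically improves on noise of variance $d/\epsilon^2$ for these tasks.

For fixed $k$, the exponent in the permitted number of users cannot in general be improved by more than a logarithmic factor.

**Claim 6.** *In case (L) with $d=O(B)$, $k=1$, $\beta=\lambda=1/2$ and $B\to\infty$, there is a task with $n=e^{O(B\ln B)}$ for which $R^*\to0$ and $R_{\rm G}(\sigma_*/4)\to1/2$.*

### 4.2 Performance on Linear Models

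Suppose that labels $y_i$ are public. After the release, the analyst is given $\theta$ with $\|\theta\|\le1$ and a loss $f$ that is $1$-Lipschitz in its first argument, both chosen independently of the release. The goal is to estimate the training loss $\frac1n\sum_if(\langle\theta,x_i\rangle;y_i)$.

**Corollary 7.** *Take $k=1$ and $\beta=\lambda=1/2$. Let $n_0\le n\le e^{cB/2}$ and $n\delta\le1/100$, where $n_0$ is an absolute constant. The smallest worst-case error achievable with probability $2/3$, over all mechanisms and estimators, is of order $\sigma_*/\sqrt{\ln n}$. The lower bound holds for $f(t;y)=|t|$.*

In case (A) this is $\sqrt{\tau/(\epsilon\ln n)}$, and in case (P) it is $\sqrt{d/\ln n}/\epsilon$. For comparison, the error terms in Proposition 9 of Feyisetan and Kasiviswanathan (2021) are at least of order $(\tau^2/\epsilon)^{1/3}$.

## 5 Concluding Remarks

In the regime studied here, designing a one-shot release for unknown low-dimensional tasks reduces to a single number, $\sigma_*$. The results are asymptotic, and our constants are too small to give guarantees at typical embedding dimensions. It remains open whether $k$ can be proportional to $B$, and whether a sharp statement holds for features that carry a constant fraction of the norm.

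# Supplementary Material

## A Proof of Theorem 3

Assume $\beta\le1/2$ and put $v=1-\beta$. Let $\omega_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball. After dividing by $\sigma\sqrt m$, the measure $\mu$ has density at most $1/\omega_m$ and lies in a ball of radius $10$. We work with a standard Gaussian $m\times k$ matrix $G$ and pass to $V$ at the end. Set
$$\kappa=\frac{\beta m}{1000},\qquad K=\frac{10}\beta,\qquad \alpha=\frac{10^{-4}}{\sqrt K},\qquad \Delta_j=2^j\cdot\frac{10}{\alpha}\sqrt{k/\beta}.$$
Let $J$ be the first index with $\Delta_J^2\ge C_1\ell$, and set
$$S^2=C_2\ell,\qquad L=C_3\ell,\qquad \gamma=\frac{10L}{\beta m}.$$

We also use a small constant $\zeta>0$. The constants are chosen in the order $\zeta,C_1,C_2,C_3,c$, each sufficiently small or large in terms of $\beta$ and its predecessors. Since $k\le\ell$, this makes each of $\Delta_J^2,S^2,L,\kappa/k^2$ a small fraction of the next, and $\gamma\le1/2$. Other constants $C$ depend only on $\beta$.

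### A.1 Clusters

For a probability measure $P$ of bounded density, supported in a specified ball of radius $r\le10$, define
$$\mathcal D(P)=\max\{1,\ \omega_mr^\kappa\|dP/dx\|_\infty\}.$$
Since $P$ has mass one, $\mathcal D(P)\ge r^{\kappa-m}$. Hence
$$r<1-\beta/8\quad\Longrightarrow\quad\mathcal D(P)^\gamma\ge e^L.\tag{2}$$
We call $P$ a *cluster* if it gives mass at most $2(r'/r)^\kappa$ to every ball of every radius $r'$. Its center and radius are those of the specified ball.

**Lemma 8.** *Every such $P$ is a countable mixture $\sum_ip_iP_i$ of clusters of radius at most $r$, with $\sum_ip_i\mathcal D(P_i)^\gamma\le3\mathcal D(P)^\gamma$.*

*Proof.* Suppose that the part of $P$ not yet removed has mass $u_i>0$. Consider the ratio of the remaining mass in a ball to the $\kappa$-th power of its radius. Its supremum is finite and at least $u_ir^{-\kappa}$. The supremum is unchanged if we allow only the supporting ball and rational balls of smaller radius.

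Take the first ball in this countable list that attains half the supremum, and remove its contents $p_iP_i$. Then $P_i$ is a cluster, of radius $r_i$ say, and $p_i\ge(u_i/2)(r_i/r)^\kappa$. Therefore $\mathcal D(P_i)\le2\mathcal D(P)/u_i$.

If $u_i$ stayed bounded below, so would $r_i$ and $p_i$, which is impossible. So the clusters exhaust $P$. Finally, $\sum_ip_i(2/u_i)^\gamma\le\int_0^1\sqrt{2/u}\,du<3$. □

For a cluster with center $x_0$ and radius $r$, and for $z\in\mathbb C^k$, put
$$F(z)=\int\exp\big(z\cdot G^\top(x-x_0)-r^2z\cdot z/2\big)\,dP(x).$$
This equals $1$ for an exactly Gaussian projection.

**Lemma 9.** *There is an absolute $c_0>0$ with the following property. Let $r\in[1/2,10]$, let $b\in(0,1)$, and let $p\ge 2$ be even. If $p\le c_0b^2\kappa$ and $p\|z\|^2\le c_0b\kappa$, then $\mathbb E|F(z)|^p\le e^{pb\|z\|^2}$.*

*Proof.* By scaling we may take $x_0=0$ and $r=1$. A cap $\{\langle e,x\rangle\ge u\}$ of the unit ball lies in a ball of radius $\sqrt{1-u^2}$, so it has mass at most $2e^{-\kappa u^2/2}$. Similarly, $P(1-\|x\|^2\ge u)\le2e^{-\kappa u/2}$. Integrating these tails and using Cauchy–Schwarz gives, for $|\lambda|\le\kappa/8$ and an absolute $C$,
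$$\int e^{\langle w,x\rangle+\lambda(\|x\|^2-1)}dP\le\exp\Big(C\Big(\frac{\|w\|}{\sqrt\kappa}+\frac{\|w\|^2+|\lambda|}{\kappa}\Big)\Big).$$

Let $X_j=\sum_{i\le j}\pm x_i$, with fixed signs and independent $x_i\sim P$. Taking $w=\pm2\lambda X_{j-1}$, we get for $|\lambda|\le2\|z\|^2$
$$\mathbb E\big[e^{\lambda\|X_j\|^2}\mid X_{j-1}\big]\le\exp\Big(\Big(\lambda+\frac{b|\lambda|}{10p}\Big)\|X_{j-1}\|^2+\lambda+\frac{b|\lambda|}{10}\Big).$$
Over $p$ iterations the coefficient moves by at most $b|\lambda|/5$. Thus $\mathbb Ee^{\lambda(\|X_p\|^2-p)}\le e^{pb|\lambda|}$ for $|\lambda|\le\|z\|^2$.

Write $z=s+iu$, expand $F^{p/2}\bar F^{p/2}$, and integrate over $G$. This gives
$$\mathbb E|F(z)|^p\le\mathbb E\exp\Big(\tfrac12\|s\|^2(\|X\|^2-p)-\tfrac12\|u\|^2(\|X'\|^2-p)\Big),$$
where $X$ and $X'$ are two such signed sums of $p$ terms. Cauchy–Schwarz finishes the proof. □

Call a cluster *regular* for $G$ if $r\ge1-\beta/8$ and
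$$|F(z)-1|\le\tfrac14\ \text{ for }\|z\|^2\le k/\zeta,\qquad |F(z)|\le e^{\zeta\|z\|^2}\ \text{ for }k/\zeta\le\|z\|^2\le L.$$

**Lemma 10.** *Every cluster $P$ fails to be regular with probability at most $e^{-L}\mathcal D(P)^\gamma$.*

*Proof.* By (2) we may assume $r\ge1-\beta/8$. By subharmonicity, $\sup_{\|z\|\le\rho}|F|^p$ is at most $4^k$ times the average of $|F|^p$ over $\|z\|\le2\rho$. Given $a\in[1/4,L]$, take $b=a/(8\rho^2)$ and let $p$ be the least even integer at least $8L/a$. When Lemma 9 applies, Markov's inequality gives $\sup_{\|z\|\le\rho}|F|\le e^a$ except with probability $e^{-2L}$.

First use $\rho^2=100k/\zeta$ and $a=1/4$. Since $F(0)=1$, the Schwarz lemma gives the first regularity condition. Then use $a=\zeta\rho^2/4$ for each $\rho=2^{-i}\sqrt L$ with $\rho^2\ge k/\zeta$, which gives the second. Lemma 9 applies in all these cases because $k^2L/\kappa$ is small. A union bound completes the proof. □

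For a cluster centered at $0$ and $s\in\mathbb R^k$, define the tilted measure
$$P_s=e^{s\cdot G^\top x-r^2\|s\|^2/2}P,$$
which has mass $F(s)$.

**Lemma 11.** *Let $P$ be regular and centered at $0$. For $\Delta_0\le\Delta\le\Delta_J$, $\|s\|\le4\Delta/\beta$ and $0<\rho\le\Delta$:*

1. $P_s(\|G^\top x-r^2s\|\ge\rho)\le\frac12\exp(\alpha^2\Delta^2-\rho^2/800)$.
2. $P(\|G^\top x\|\le10\alpha\Delta_0)\ge\frac12$.
3. $F(s)\ge e^{-\alpha^2\Delta^2}$.

*Proof.* We have $\int e^{z\cdot(G^\top x-r^2s)}dP_s=F(s+z)e^{r^2\|z\|^2/2}$ for real $z$. Apply Chernoff's bound with $\|z\|=\rho/(2r^2)$ in each direction of a $1/2$-net of the sphere. This bounds the mass in part 1 by
$$2\cdot5^k\exp\big(\zeta(\|s\|+2\rho)^2-\rho^2/800\big).$$
Parts 1 and 2 follow because $\alpha^2\Delta_0^2\ge100k$ and $\zeta$ is small.

For part 3, if $\|s\|^2\le k/\zeta$ then $F(s)\ge3/4$. Otherwise, $\lambda\mapsto F(\lambda s)$ equals $1$ at $0$ and is bounded by $e^{4\zeta\|s\|^2}$ on $|\lambda|\le2$. Fix $b\in(0,1/2)$. The two-constants theorem, in this disc slit along $[1-b,1]$, gives a point $\lambda$ of the slit with $\ln F(\lambda s)\ge-C_b\zeta\|s\|^2$. By Jensen's inequality,
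$$F(s)e^{r^2\|s\|^2/2}\ge\big(F(\lambda s)e^{r^2\lambda^2\|s\|^2/2}\big)^{1/\lambda}.$$
So $\ln F(s)\ge-(50b+2C_b\zeta)\|s\|^2$. Choose $b$ small in terms of $\beta$, and then $\zeta$. □

### A.2 Deconvolution

Define the entire cutoff function
$$\chi(z)=\pi^{-k/2}\int_{\|w\|\le S}e^{(z-iw)\cdot(z-iw)}dw .$$
Over all of $\mathbb R^k$ this expression would equal $1$. At $z=a+iu$ the integrand has modulus $e^{\|a\|^2-\|u-w\|^2}$. Hence
$$|\chi(a+iu)|\le e^{\|a\|^2-(\|u\|-S)_+^2},\qquad |1-\chi(a+iu)|\le2^{k/2}e^{\|a\|^2-S^2/8}\ \text{ if }\|u\|\le S/2.\tag{3}$$

For a finite, compactly supported measure $P$ on $\mathbb R^m$ and $a,y\in\mathbb R^k$, define
$$h^a[P](y)=(2\pi)^{-k}\int_{\mathbb R^k}\Big(\int e^{iu\cdot G^\top x}dP(x)\Big)e^{v\|u\|^2/2-iu\cdot y}\chi(a+iu)\,du .$$
This is a truncated deconvolution of $G^\top P$ by $\phi_v$. It is real, is linear in $P$, and commutes with translations. Put $A=\sqrt\beta S/10$. Integrating the modulus above gives
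$$|h^a[P](y)|\le e^{3S^2}P(\mathbb R^m)\qquad\text{for }\|a\|\le A.\tag{4}$$
For a cluster centered at $0$, shifting the contour from $iu$ to $s+iu$ gives
$$h^a[P](y)=e^{w\|s\|^2/2-s\cdot y}\,h^{a+s}[P_s](y+vs),\qquad w=r^2-v.\tag{5}$$
For regular clusters, $w\in[\beta/2,100]$.

Call a cluster with center $x_0$ *$j$-good* if it is regular and
$$h^a[P](G^\top x_0+y)\ge e^{-K(k+\|y\|^2)}\qquad\text{whenever }\|y\|\le\Delta_j,\ \ \|a\|\le A-4\Delta_j/\beta .$$

**Lemma 12.** *A regular cluster is $0$-good, and it satisfies $|h^a[P](y)|\le2\beta^{-k/2}$ for all $y$ and all $\|a\|\le A$.*

*Proof.* Take the center to be $0$, and let $u\sim\phi_{1/w}$. We claim that, for $\|s\|^2\le k/(2\zeta)$ and $\|a\|\le A$,
$$\mathbb E_u|F(s+iu)\chi(a+iu)-1|\le1/2.\tag{6}$$
On $\|u\|^2\le k/(2\zeta)$ the integrand is at most $1/3$, by regularity and (3). The complement has small probability. To bound the contribution of $|F\chi|$ there, use $\mathbb E[e^{2\zeta\|u\|^2};\|u\|^2>x]\le2^{k/2}e^{-\beta x/16}$ and split into three ranges.

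- For $\|u\|\le S/2$, we have $|F|\le2e^{2\zeta\|u\|^2}$ and $|\chi|\le2$. The contribution is at most $4\cdot2^{k/2}e^{-\beta k/(32\zeta)}$.
- For $S/2<\|u\|\le10S$, the same bound on $F$ holds and $|\chi|\le e^{A^2}$. The contribution is at most $2\cdot2^{k/2}e^{\beta S^2/100-\beta S^2/64}$.
- For $\|u\|>10S$, use $|F(s+iu)|\le F(s)e^{r^2\|u\|^2/2}$. By (3), $|F\chi|$ times the density of $u$ is at most $2\cdot4^ke^{-\|u\|^2/4}$.

All three contributions are small, which proves (6).

Taking $s=0$ gives $|h^a[P]|\le\frac32(2\pi w)^{-k/2}\le2\beta^{-k/2}$. For $\|y\|\le\Delta_0$ and $\|a\|\le A-4\Delta_0/\beta$, shift the contour by $s=y/w$ to get
$$h^a[P](y)=\phi_w(y)\,\mathbb E_u[F(s+iu)\chi(a+s+iu)]\ge\phi_w(y)/2\ge e^{-K(k+\|y\|^2)}.\qquad\square$$

### A.3 Doubling the Range of Positivity

We would like to split $P_s$ into clusters and apply the preceding lemmas again. However, $P_s$ depends on $G$. The next lemma hides this dependence inside a larger random tilt.

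**Lemma 13.** *Let $P$ be a cluster centered at $0$. Fix $s\ne0$, $\eta\in(0,1/2]$, and $t$ with $4\|s\|^2/\eta^2\le t\le m$. For each $G$, the measure $P_s$ is a mixture of clusters, with a mixing measure $W_G$ of mass $F(s)$ that has the following property. If every fixed cluster $P'$ is "bad for $G$" with probability at most $f\mathcal D(P')^\gamma$, then*
$$\mathbb E\,W_G(\mathrm{bad})\le3f^{1-\eta}\mathcal D(P)^\gamma\exp\Big(C_0\gamma\sqrt{tm}+\frac{C_0m\|s\|^2}{\eta t}\Big),$$
*where $C_0$ is absolute.*

*Proof.* For $T\in\mathbb R^m$, write $e^{\langle T,x\rangle-t\|x\|^2/2}P=Z(T)P^T$ with $P^T$ a probability measure. Let $T=Gs+H$, where $H\sim\mathcal N(0,tI_m)$ is independent of $G$. Then
$$P_s=e^{-r^2\|s\|^2/2}\,\mathbb E_H[Z(T)P^T].$$
Splitting each $P^T$ by Lemma 8 defines $W_G$. Let $\psi(T,G)\in[0,1]$ be the weight of the bad clusters in $P^T$.

Put $t'=t+\|s\|^2\le2t$. Let $\Lambda$ be the density of the joint law of $(T,G)$ with respect to the product of its marginals. Let $\mathbb E^*$ denote expectation under that product, reweighted by $Z(T)/\mathbb EZ$. Under $\mathbb E^*$, the matrix $G$ is standard Gaussian and independent of $T$. Also $T=t'x+\sqrt{t'}g$, where $\|x\|\le10$ and $g\sim\mathcal N(0,I_m)$. Since $\mathbb EZ\le e^{r^2\|s\|^2/2}$, Hölder's inequality with $q=1/\eta$ gives
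$$\mathbb E\,W_G(\mathrm{bad})\le\mathbb E^*[\Lambda\psi]\le(\mathbb E^*\psi)^{1-\eta}(\mathbb E^*\Lambda^q)^{1/q}.$$

For the first factor, $\mathcal D(P^T)\le\mathcal D(P)e^{20\|T\|+50t}$. Using $\mathbb Ee^{b\|g\|}\le e^{b\sqrt m+b^2/2}$, we get
$$\mathbb E^*\psi\le3f\,\mathbb E^*\mathcal D(P^T)^\gamma\le3f\mathcal D(P)^\gamma e^{C_0\gamma\sqrt{tm}}.$$

For the second factor, conditioning on $T$ under the joint law affects only $Gs/\|s\|$. This vector becomes $\mathcal N(\|s\|T/t',(t/t')I_m)$. Its density is at most $(t'/t)^{m/2}$ times that of the unit-covariance Gaussian with the same mean. Therefore
$$\mathbb E^*\Lambda^q\le e^{qm\|s\|^2/(2t)}\,\mathbb E^*e^{q^2\|s\|^2\|T\|^2/(2t'^2)}\le e^{103q^2m\|s\|^2/t}.$$
The last step uses $\|T\|^2/t'^2\le200+2\|g\|^2/t$ and $q^2\|s\|^2/t\le1/4$. □

**Proposition 14.** *Every cluster $P$ fails to be $J$-good with probability at most $e^{-L/2}\mathcal D(P)^\gamma$.*

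*Proof.* We show by induction that every cluster fails to be $j$-good with probability at most $e^{-L_j}\mathcal D(P)^\gamma$, for a decreasing sequence $L_j\ge L/2$. Lemmas 10 and 12 allow $L_0=0.9L$.

Fix $j<J$ and write $\Delta=\Delta_j$. Take $P$ centered at $0$. By (2) we may assume $r\ge1-\beta/8$. Choose an $\alpha\Delta$-net of the annulus $\Delta\le\|y\|\le2\Delta$ with at most $(5/\alpha)^k\le e^{\Delta^2}$ points. For each net point $y_0$, apply Lemma 13 with
$$s=y_0/w,\qquad \eta=\eta_j=\tfrac1{10}\sqrt{\Delta_j/\Delta_J},\qquad t=\vartheta m\eta_j,\qquad \vartheta=\big(\beta/(200C_0)\big)^2 .$$
Its hypothesis holds because $\|s\|\le4\Delta/\beta$ and $\Delta_J^2/m$ is small.

*Deterministic step.* Suppose that $P$ is $j$-good and that, for every net point,
$$W_G(\text{not }j\text{-good})\le e^{-\Delta^2},\qquad W_G(\text{not regular})\le e^{-4S^2}.\tag{7}$$
We show that $P$ is $(j+1)$-good. Only points $y$ in the annulus need attention. Let $y_0$ be a net point within $\alpha\Delta$ of $y$, and let $\|a\|\le A-4\Delta_{j+1}/\beta$. Then $\|a+s\|\le A-4\Delta/\beta$, and $y'=y+vs$ is within $\alpha\Delta$ of $r^2s$.

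Apply Lemma 11(1) to $P$ and Lemma 11(2) to the components of the mixture. For $\rho\le\Delta$, the regular components whose projected center is at least $\rho+10\alpha\Delta$ from $r^2s$ have total weight at most
$$\exp(\alpha^2\Delta^2-\rho^2/800).\tag{8}$$

We now evaluate $h^{a+s}[P_s](y')$ component by component. The total weight is at least $e^{-\alpha^2\Delta^2}$ by Lemma 11(3). By (7), and (8) with $\rho=50\alpha\Delta$, the $j$-good components with projected center within $61\alpha\Delta$ of $y'$ have weight at least $\frac12e^{-\alpha^2\Delta^2}$. They contribute at least
$$\tfrac12e^{-\alpha^2\Delta^2}e^{-K(k+61^2\alpha^2\Delta^2)}\ge e^{-4000K\alpha^2\Delta^2}=e^{-\Delta^2/25000}.$$
The other $j$-good components centered within $\Delta$ of $y'$ contribute nonnegatively.

For the remaining regular components, use Lemma 12, (7), and (8) with $\rho=\Delta/2$. For the irregular ones, use (4) and (7). In absolute value they contribute at most
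$$2\beta^{-k/2}\big(e^{\alpha^2\Delta^2-\Delta^2/3200}+e^{-\Delta^2}\big)+e^{-S^2}\le e^{-\Delta^2/4000}.$$
Hence $h^{a+s}[P_s](y')\ge e^{-\Delta^2}$. The prefactor in (5) is at least $e^{-8\Delta^2/\beta}$, so $h^a[P](y)\ge e^{-K\Delta^2}\ge e^{-K(k+\|y\|^2)}$, as required.

*Probability of failure.* Apply Markov's inequality and Lemma 13 to (7), with $f=e^{-L_j}$ and $f=e^{-L}$ respectively. Since $L_j\le0.9L$, we have $e^{4S^2-(1-\eta_j)L}\le e^{-(1-\eta_j)L_j}$. Also $m\|s\|^2/(\eta_jt)\le C\Delta_j\Delta_J$. A union bound over the net therefore allows
$$L_{j+1}=(1-\eta_j)L_j-C\Delta_j\Delta_J-\tfrac1{20}L\sqrt{\eta_j}.$$
Finally, $\sum_{j<J}\eta_j\le1/4$, $\sum_{j<J}\sqrt{\eta_j}\le2$ and $\sum_{j<J}\Delta_j\le\Delta_J$. So every $L_j$ is at least $0.675L-C\Delta_J^2-0.1L\ge L/2$. □

### A.4 Completing the Proof

Let $P$ be a cluster centered at $0$ with $r\ge1-\beta/8$. Write $\Delta=\Delta_J$ and $h=h^0[P]$, and let $p$ be the density of $G^\top P$. Let $\mathbb B_\rho$ be the centered ball of radius $\rho$ in $\mathbb R^k$. Its volume is at most $(\pi/b)^{k/2}e^{b\rho^2}$ for every $b>0$.

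*Removing the cutoff.* The Fourier transform of $p-h*\phi_v$ is $\hat p(u)(1-\chi(iu))$, and $0\le\chi(iu)\le1$. Let $R$ be the distance between two independent samples of $P$. Then $\mathbb E|\hat p(u)|^2=\mathbb Ee^{-\|u\|^2R^2/2}$ and $\Pr[R\le\rho]\le2(\rho/r)^\kappa$. By Cauchy–Schwarz,
$$\mathbb E\int_{\|u\|>S/2}|\hat p|^2\le\mathbb E\big[e^{-S^2R^2/16}(4\pi/R^2)^{k/2}\big]\le C^k\big(e^{-S^2r^2/32}+2^{1-\kappa}\big)^{1/2}.$$
The range $\|u\|\le S/2$ is controlled by (3). Plancherel's theorem and the volume bound now show that $e_G=\|p-h*\phi_v\|_{L^1(\mathbb B_\Delta)}$ has expectation at most $e^{-10\ell}$.

*Restricting to the positive region.* Suppose that $P$ is $J$-good, so that $\nu_\rho=h\mathbf 1_{\mathbb B_\rho}$ is nonnegative for $\rho\le\Delta$. Lemma 12, the Gaussian tail and the volume bound give
$$\|p-\nu_\rho*\phi_v\|_{L^1(\mathbb B_{\rho-\Delta/4})}\le e_G+e^{-10\ell}\qquad\text{for }\rho\in\{\Delta/2,\Delta\}.$$
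The case $\rho=\Delta$ shows that $\nu_{\Delta/2}$ has mass at most $1+4(e_G+e^{-10\ell})$. The case $\rho=\Delta/2$ shows that $\nu_{\Delta/2}*\phi_v$ approximates $p$ on $\mathbb B_{\Delta/4}$. By Lemma 11(1), $p$ has mass at least $1-e^{-10\ell}$ there. Normalizing $\nu_{\Delta/2}$ (or using a point mass if it vanishes) therefore gives a probability measure $\nu$ with $\mathrm{TV}(p,\nu*\phi_v)\le10(e_G+e^{-10\ell})$.

*Mixing the clusters.* Split $\mu$ by Lemma 8, noting that $\mathcal D(\mu)^\gamma\le10^{\kappa\gamma}\le e^{0.03L}$. By Proposition 14, the clusters that are not $J$-good have expected weight at most $3e^{-0.47L}$. Mixing gives probability measures $\nu_G$ with $\mathbb E\,\mathrm{TV}(G^\top\mu,\nu_G*\phi_v)\le e^{-3\ell}$.

*Passing to a frame.* Write $G=VM$ with $M=(G^\top G)^{1/2}$. Then $V$ is a random frame and $V^\top x=M^{-1}G^\top x$. Except with probability $e^{-3\ell}$, we have $vM^{-2}\succeq(1-2\beta)I/m$. In that event $M^{-1}(\nu_G*\phi_v)$ has $\phi_{(1-2\beta)/m}$ as a convolution factor. Averaging over $M$, undoing the scaling and replacing $\beta$ by $\beta/2$ proves Theorem 3. □

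## B Remaining Details from Section 3

### B.1 Proof of Lemma 4

Let $v_2=1/(1+s^{-2})$, so that $1/3\le v_2<e^{-2\beta}$. Fix $v_2<v_1<v_0<e^{-2\beta}$ depending only on $\beta$. Let $\ell'=C\ell$ with $C$ large in terms of $\beta$.

Let $W\sim\mathcal N(0,I_m)$ and $Z\sim\mathcal M(W)$. Conditioning on $m-2\sqrt{m\ell'}\le\|W\|^2\le4m$ changes their law by at most $2e^{-\ell'}$. Except with probability $e^{-\ell'}$, the density of $Z$ with respect to $Q$ is at least $e^{-\ell'}$ at the observed value. The posterior density of $W$ is then at most
$$2e^{\beta m+\ell'+\sqrt{m\ell'}}(2\pi e)^{-m/2}\le(2\pi ev_0)^{-m/2}.$$
Apply Theorem 3 to these posteriors. For each $V$ we obtain a pair $(Z',M)$ such that $(Z,V^\top W)$ is within total variation $e_V\le1$ of $(Z',M+\sqrt{v_1}g)$. Here $g\sim\phi_1$ is independent of $(Z',M)$, and $\mathbb Ee_V\le4e^{-\ell'}$.

We next correct the law of $M$. Let $D=\mathrm{Law}(M)-\phi_{1-v_1}$. Since $V^\top W\sim\phi_1$, we have $\|D*\phi_{v_1}\|_1\le2e_V$. For complex $z$ with positive real part, $\|\phi_z\|_1=(|z|/\mathrm{Re}\,z)^{k/2}$. So the analytic $L^1$-valued function $z^{-k/2}D*\phi_z$ has norm at most $2(\mathrm{Re}\,z)^{-k/2}$ everywhere, and at most $2e_V$ on the line $\mathrm{Re}\,z=2$.

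Put $u=v_1-v_2$. The three-lines theorem on $u/2\le\mathrm{Re}\,z\le2$ gives
$$\|D*\phi_u\|_1\le2\cdot2^{k/2}e_V^{u/4}.$$
Thus $M'=M+\sqrt u\,g'$, with a fresh Gaussian $g'$, is within $2^{k/2}e_V^{u/4}$ of $M_0\sim\phi_{1-v_2}$.

Let $\mathcal K_V(y)$ be the conditional law of $Z'$ given $M'=(1-v_2)y$. For $\xi\sim\phi_1$, the pair $(M_0,M_0+\sqrt{v_2}g)$ has the law of $((1-v_2)(\xi+sg),\xi)$. So the real and simulated joint laws of $\xi$ and the output differ by at most $e_V+2^{k/2}e_V^{u/4}$. By Jensen's inequality and $k\le\ell$, this has expectation at most $e^{-\ell}$. □

### B.2 Proof of Theorem 2

We take $\beta\le1/10$ and prove the theorem with $O(\beta)$ in place of $\beta$. Put $\omega=(1-\beta)\sqrt{1-\lambda}$ and $D=d-k-1$. Let $\rho=\omega\tau$, except in case (P), where $\rho=\min\{\omega\tau,\beta d/\epsilon\}$. Define
$$B'=B\ \text{ in (L), (C)},\qquad B'=\epsilon\rho\ \text{ in (A)},\qquad B'=(1+2\beta)\frac{\epsilon^2\rho^2}{2(D-1)}\ \text{ in (P)}.$$
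In every case $B'$ is comparable to $B$, with constants depending on $\beta$ and $\lambda$. For a small constant $c'=c'(\beta,\lambda)$, set
$$m=\Big\lceil\frac{B'+1}\beta\Big\rceil,\qquad a=\frac{\rho}{(1+\beta)\sqrt m},\qquad \ell=\frac{c'B}{k^2},\qquad R=\frac{3\sqrt\ell}\beta .$$
We take $c$ much smaller than $c'$. Then $k\le\ell$ and $m+1\le D$.

> **Algorithm 1: LIFT**
>
> **Shared draws:** a random $m\times k$ frame $V$, a random $D\times(m+1)$ frame $O$, and $\xi_0\sim\phi_{1/\beta^2}$. Let $O_1$ be the first $m$ columns of $O$.
>
> **Features:** for $(y,u,z)\in\mathbb R^k\times\mathbb R^D\times\mathbb R$, let
> $$\Theta^\top(y,u,z)=\sqrt\lambda\,y+\omega V^\top O_1^\top u+\frac{az}{\beta\tau}\xi_0 .$$
>
> **For each user, with input $t$:** draw $\xi\sim\phi_{1/\beta^2}$ and $U\sim\mathcal N(0,I_m)$. Put $W=V\xi+(I-VV^\top)U$ and $Y=t-\omega a(\xi+\xi_0)$. Output
> $$x=\Big(Y/\sqrt\lambda,\ \ O\big(aW,\sqrt{\rho^2-a^2\|W\|^2}\big),\ \ \beta\omega\tau\Big).$$
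>
> **Exceptions:** if $\|\xi_0\|>R$, drop the last term of $\Theta^\top$. If $\|\xi_0\|>R$, $\|\xi\|>R$ or $a\|W\|>\rho$, output $x=(t/\sqrt\lambda,0,0)$ instead.

By construction $\Theta^\top x=t$. Since $aR/\tau$ is small,
$$\|\Theta\|^2\le\lambda+\omega^2+\Big(\frac{aR}{\beta\tau}\Big)^2\le1,\qquad \|x\|^2\le\frac{(\lambda\tau+2aR)^2}\lambda+(1+\beta^2)\omega^2\tau^2\le\tau^2 .$$
This proves part 1. For each user, an exception has probability at most $3e^{-\ell}$.

*Reduction to Lemma 4.* Fix a user and $(\Phi,O,Y)$ with $\|Y\|\le\lambda\tau+2aR$. Regard the release as a mechanism $\mathcal A(W)$, defined for $a\|W\|\le\rho$. We choose a law $Q$, not depending on $V$ or $W$, for which the *excess*, the mass of $(\mathcal A(W)-e^{B'}Q)_+$, is small on average.

- In case (C), let $Q$ be uniform on the messages. In case (L), let $Q$ be the output law at $x=0$. The excess is zero.
- In case (A), let $Q$ be the output law when the middle block of $x$ is set to zero. This moves $x$ by exactly $\rho$, so the excess averaged over $\Phi$ is at most $\delta$.
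- In case (P), let $Q$ be the average output law when the middle block $u$ is uniform on the sphere of radius $\rho$.

To bound the excess in case (P), include $\Phi$ in the output. The log-density $f(u)$ with respect to $Q$ has a version that is $\epsilon$-Lipschitz in $u$ for almost every output, obtained by extension from a countable dense set. It satisfies $\mathbb E_ue^f=1$. Integrating (1) from $1$ to $1+\beta$ gives
$$\mathbb E_ue^{(1+\beta)f}\le\exp\Big(\frac{\beta(1+\beta)B'}{1+2\beta}\Big).$$
Over the choice of $O$, the actual middle block is uniform. So the expected excess is at most $e^{-\beta B'}\mathbb Ee^{(1+\beta)f}\le e^{-\beta^2B'/2}\le e^{-\ell}$.

In every case, let $\mathcal M(W)$ be $\min\{\mathcal A(W),e^{B'}Q\}$ plus the excess times $Q$. For $W$ or $Y$ outside the stated ranges, let $\mathcal M(W)=Q$, with $Q$ arbitrary for such $Y$. Then $\mathcal M\le(e^{B'}+1)Q\le e^{\beta m}Q$. Replacing the real release by $\mathcal M$ costs at most $4e^{-\ell}+\delta$ per user.

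Apply Lemma 4 to $\mathcal M$, with $\ell+R^2/2$ in place of $\ell$. Given $(\Phi,O,Y)$, the frame $V$ is uniform and independent of $\xi$. Because of $\xi_0$, the conditional law of $\xi$ is Gaussian with covariance $I/(2\beta^2)$. On $\|\xi\|\le R$, its density is at most $e^{R^2/2}\phi_1(\xi)$. Therefore, for every fixed $t$,
$$\mathbb E\,\mathrm{TV}\big(\mathcal M_V(\xi),\ \mathcal K_V(\mathcal N(\xi,s^2I_k))\big)\le2e^{-\ell}.$$

*The simulator.* Let $\sigma_0^{-2}=(\beta^2+s^{-2})/(\omega a)^2$. By sufficiency of the precision-weighted mean, one sample from $\mathcal N(t,\sigma_0^2I_k)$ can be turned, without knowing $t$, into two independent samples
$$Y_1=t-\omega a\xi,\qquad Y_2=t+\omega as\,g,\qquad\text{where }\xi\sim\phi_{1/\beta^2},\ g\sim\phi_1 .$$
The simulator draws $\Phi,V,O,\xi_0$, which determine $\Theta$. For each user it sets $Y=Y_1-\omega a\xi_0$ and applies the corresponding $\mathcal K_V$ to $(Y_2-Y_1)/(\omega a)=\xi+sg$.

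Given the shared draws and every user's $\xi$, both the real and the simulated releases are independent across users. So the total error is at most $n(6e^{-\ell}+\delta)\le\eta$.

Finally, $\beta m\le(1+\beta)B'$, and so
$$\sigma_0^2=\frac{\omega^2a^2}{2\beta+5\beta^2}\ge(1-O(\beta))(1-\lambda)\frac{\rho^2}{2B'}\ge(1-O(\beta))(1-\lambda)^2\sigma_*^2$$
in all four cases. A simulator given less noisy samples can add the missing noise itself. □

### B.3 Proof of Proposition 1

Let $\sigma=(1+\beta)\sigma_*$ and $N_x=\mathcal N(x,\sigma^2I_d)$.

*Case (P).* Add noise with density proportional to $e^{-H(\|z\|)}$, where $H(0)=0$ and $H'(r)=\min\{r/\sigma^2,\epsilon\}$. Since $H$ is $\epsilon$-Lipschitz, the mechanism is private. On the ball of radius $\epsilon\sigma^2=(1+\beta)\sigma\sqrt d$, this density is at most the Gaussian one. So the total variation error is at most its mass outside that ball. Beyond radius $(1+\beta/2)\sigma\sqrt d$, the radial density has logarithmic derivative at most $-\beta\sqrt d/(2\sigma)$. The mass outside the ball is therefore at most $e^{-\beta^2d/4}$.

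For the other cases, put $B_1=B/(1+\beta)$ and $p=2e^{B_1-B}$. Under $N_x$, the variable $\ln(dN_x/dN_0)$ is Gaussian with mean at most $B/(1+\beta)^2$ and variance at most $2B$. So $(N_x-e^{B_1}N_0)_+$ has mass $e^{-\Omega(B)}$. Let $N_x'$ be obtained from $N_x$ by replacing this part with the same mass of $N_0$. Then $N_x'\le2e^{B_1}N_0$.

*Case (L).* Output $(1-p)N_x'+pN_0$. Its density with respect to $N_0$ lies in $[p,2e^{B_1}]$, and these endpoints have ratio $e^B$.

*Case (C).* Use rejection sampling with public samples, as in Feldman and Talwar (2021). Give each user a separate public list of $2^b$ samples from $N_0$. The user accepts each with probability $(dN_x'/dN_0)/(2e^{B_1})$ and sends the first accepted index. None is accepted with probability at most $e^{-1/p}$.

*Case (A).* Output $\mathcal A(x)=(1-p)N_x+pN_0$, and let $r=\|x-x'\|$. If $r\le\tau$, the privacy loss between $N_x$ and $N_{x'}$ has law $\mathcal N(r^2/(2\sigma^2),r^2/\sigma^2)$. It exceeds $\epsilon r$ with probability $e^{-\Omega(B)}\le\delta$, and mixing with $N_0$ preserves the guarantee. If $r>\tau$, then
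$$\mathcal A(x)(U)\le e^{B_1}N_0(U)+\delta\le(e^{B_1}/p)\,\mathcal A(x')(U)+\delta,$$
and $e^{B_1}/p\le e^{\epsilon r}$. □

## C Missing Details from Section 4

*Proof of Corollary 5.* For the upper bound, apply $\Theta^\top$ to the releases of Proposition 1. Up to total variation $ne^{-cB}$, the resulting noise is Gaussian with covariance at most $(1+\beta)^2\sigma_*^2I_k$, and the analyst adds the difference.

For the lower bound, run any analyst on the output of the simulator. This is a procedure for the Gaussian problem whose risk exceeds the analyst's worst-case risk by at most $\eta$. LIFT does not depend on the mechanisms, so the argument also applies conditionally on public labels. □

*Proof of Claim 6.* Let $N=\lceil B^2\rceil$ and $t=\tau(j/N-1/2)$, where $j\sim\mathrm{Bin}(N,1/2)$ is conditioned on its parity. The task is to identify this parity, which is common to all users.

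Let $\sigma=\sigma_*/4$. After smoothing, the difference between the two laws is $2^{1-N}$ times an $N$-th finite difference of $\phi_{\sigma^2}$. Its $L^1$ norm is at most $2(\tau/(2N\sigma))^N\sqrt{N!}\le e^{-N}$ for large $B$. So $e^{O(B\ln B)}$ Gaussian samples cannot distinguish the two laws.

On the other hand, each user can round $x$ to a $\tau/(4N)$-net of the ball, which has $e^{O(B\ln B)}$ points, and apply randomized response. A number of users polynomial in the size of the net recovers the average law of the rounded vectors. Together with $\Theta$, this determines the parity. □

*Proof of Corollary 7.* For the upper bound, Proposition 1 lets us assume that we observe $\langle\theta,x_i\rangle+\sigma g_i$ with $\sigma=3\sigma_*/2$. Fix a real Schwartz function $\psi$ with integral $1$ and Fourier support in $[-1,1]$. Put
$$\Omega=\frac{\sqrt{(\ln n)/2}}{\sigma},\qquad \psi_\Omega(t)=\Omega\psi(\Omega t),\qquad D=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\psi_\Omega^{(2j)}.$$
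Then $D*\phi_{\sigma^2}=\psi_\Omega$. Bernstein's inequality gives $\|D\|_1\le e^{\sigma^2\Omega^2/2}\|\psi\|_1=O(n^{1/4})$.

Average $f(\cdot\,;y_i)*D$ over the observations. The bias is $O(1/\Omega)$. Each term is $O(n^{1/4})$-Lipschitz, so the standard deviation is $O(\sigma n^{-1/4})$. Chebyshev's inequality gives the upper bound.

For the lower bound, let $\sigma=\sigma_*/4$ and $N=2\lceil\ln n\rceil$. There are two laws on $[-1,1]$ with equal moments up to order $N$ whose values of $\mathbb E|t|$ differ by $\Omega(1/N)$ (Cai and Low, 2011). Scale them by $\sigma\sqrt N/5$, which is at most $\tau/2$ because $\sigma_*^2\le\tau^2/B$. The gap becomes $\Omega(\sigma/\sqrt N)$. For large $n$ it dominates the sampling fluctuation $O(\sigma\sqrt{N/n})$ of the training loss.

By the Hermite expansion and Cauchy–Schwarz, the squared $L^1$ distance between the two laws after convolution with $\phi_{\sigma^2}$ is at most
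$$4\sum_{j>N}\frac{(N/25)^j}{j!}\le e^{-2N}.$$
So the laws of $n$ Gaussian observations are within total variation $1/n$. By Theorem 2, the analyst's views in the two cases are within $1/n+2\eta<1/10$. No estimator can then have error below a small constant times the gap with probability $2/3$ in both cases. □
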